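\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathcal F}
\newcommand{\V}{\mathcal V}
\newcommand{\Y}{\mathcal Y}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\title{Almost Sure Finite Termination of ADMM for $\ell_{1/2}$-Regularized
Quadratic Programs with Assignment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the alternating direction method of multipliers (ADMM) proposed by Xie, Gu and Liu for an $\ell_{1/2}$-regularized quadratic program with assignment constraints. Their main theorem asserts convergence to an assignment matrix if the multipliers are bounded and the regularization parameter $\eta$ exceeds a dimension-dependent threshold. We show that this conclusion cannot hold for every starting point. We then prove it for almost every feasible starting point, for the unmodified algorithm and with no assumption on the iterates. It suffices that $\eta>\sqrt2\,\lambda_{\max}(A)$, where $A$ is the matrix of the quadratic term, and that the penalty $\beta$ be sufficiently large. The constant $\sqrt2$ is optimal. From a uniformly random feasible start, the algorithm identifies its limit within $O(\beta\log(\beta/\zeta))$ iterations with probability $1-\zeta$, and order $\beta$ iterations are necessary. After a normalization of $A$ that leaves the problem unchanged, the iterates reach the limit exactly, without strict complementarity.
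\end{abstract}

\noindent\textbf{Key words.} $\ell_{1/2}$ regularization; ADMM; assignment constraints; saddle point avoidance; finite termination

\noindent\textbf{MSC codes.} 90C26, 90C30, 65K05

\section{Introduction}
Let $m\ge2$ divide $n$, let $A\in\R^{n\times n}$ be symmetric positive semidefinite, and let $G\in\R^{n\times m}$. We study the problem
\begin{equation}\label{eq:ori}
\min_{X\in\F_1}\ \tfrac12\ip{A}{XX^\top}+\ip GX,\qquad \F_1=\Y\cap\{0,1\}^{n\times m},
\end{equation}
where $\Y=\{X: X\one_m=\one_n,\ \one_n^\top X=\frac nm\one_m^\top\}$. An assignment matrix $X\in\F_1$ divides $n$ objects into $m$ groups of equal size, as in graph partitioning or the selection of mini-batches.

The set $\F_1$ is the vertex set of the polytope $\F_2=\Y\cap[0,1]^{n\times m}$ \cite{Sch}. Building on the $\ell_p$ regularization of Jiang, Liu and Wen \cite{JLW}, Xie, Gu and Liu \cite{XGL} replace \eqref{eq:ori} by
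\begin{equation}\label{eq:reg}
\min_{X\in\F_2}\ \tfrac12\ip{A}{XX^\top}+\ip GX+\eta\|X\|_{1/2}^{1/2},
\qquad \|X\|_{1/2}^{1/2}=\sum_{i,j}|X_{ij}|^{1/2}.
\end{equation}
They apply ADMM, with a fixed penalty $\beta$ and closed-form updates, to the splitting
\begin{equation}\label{eq:split}
\min\Big\{\tfrac12\ip{A}{XY^\top}+\ip GY+\eta\|X\|_{1/2}^{1/2}:\ 0\le X\le1,\ Y\in\Y,\ Y=X\Big\}.
\end{equation}
Their main result \cite[Theorem 5.7]{XGL} asserts that the iterates converge to an assignment matrix if the multipliers are bounded, $\beta$ exceeds a threshold defined through bounds on the iterates, and
\begin{equation}\label{eq:old}
\eta>\tfrac{2}{\sqrt2-1}\sqrt n\,\big(\|G\|_F+\sqrt n\,\|A\|_F\big).
\end{equation}
Under strict complementarity they deduce finite termination \cite[Theorem 5.8]{XGL}.

This statement needs a correction before it can be strengthened. Problem \eqref{eq:reg} can have fractional Karush--Kuhn--Tucker (KKT) points for every $\eta$, and some starting points fail to produce an assignment matrix whatever $\eta$ and $\beta$ are. The estimate of the multiplier increments used in \cite{XGL} also fails (Section~\ref{sec:fail}). We therefore use the algorithm of \cite{XGL} but none of its theorems. We have to prove both that the iterates converge and that their limit is almost never fractional.

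Concerning convergence, Hong et al.\ \cite{HLR} and Wang et al.\ \cite{WYZ} control the multipliers through a smooth block, whereas both blocks of \eqref{eq:split} are constrained. Zhang and Luo \cite{ZL} allow box and linear constraints, for a smooth objective and a modified algorithm. Lin et al.\ \cite{LYCM} recently proved convergence of fixed-penalty ADMM with two nonsmooth blocks under a subtransversality condition. However, their regularizer must be Lipschitz and weakly convex, which excludes $\ell_{1/2}$, and their conclusion is KKT stationarity.

Concerning the limit, the stable manifold argument of Lee et al.\ \cite{Lee} has been extended to splitting methods \cite{LY,LZL}, to damped proximal methods for weakly convex problems \cite{DD,At}, and to damped reweighted methods for $\ell_p$ regularization \cite{BHWY}. These works use invertibility of the iteration map, obtained from smoothness or damping. The recent preprint \cite{SSA} treats sparse optimization by an algorithm with randomized steps. The map considered here is deterministic, discontinuous and not invertible, and it can send an open set to a single point. Finite termination is known for the Douglas--Rachford method on certain convex feasibility problems \cite{BDNP}, and for an ADMM with a different penalty on binary programs without equality constraints \cite{ZLZL}.

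Let $\lambda\le\lambda_{\max}(A)$ be the largest eigenvalue of $P_nAP_n$, where $P_n=I-\frac1n\one_n\one_n^\top$. Our contributions are the following.
\begin{enumerate}
\item The multipliers are bounded for all parameters and all starting points. If $\eta>\sqrt2\lambda$ and $\beta\ge\beta_0$, where $\beta_0$ does not depend on the start, the whole primal--dual sequence converges to a KKT point (Theorem~\ref{thm:conv}).
\item Under the same conditions, the limit is an assignment matrix for almost every start $Y^0\in\F_2$ with zero initial multiplier. From a uniformly random start, a simple test certifies the limit within $O(\beta\log(\beta/\zeta))$ iterations with probability $1-\zeta$. This is our main result (Theorem~\ref{thm:main}). The threshold for $\eta$ is independent of $G$ and smaller than \eqref{eq:old} by a factor of at least $3n$. The constant $\sqrt2$ is optimal, and the order in $\beta$ is optimal up to the logarithm.
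\item Exact finite termination needs no strict complementarity when $A$ has constant row sums. This can be arranged in every instance (Theorem~\ref{thm:finite}).
\end{enumerate}
The constants, including $\beta_0$, depend on the dimension and the data, and the values produced by our proof are very large. We do not claim a polynomial running time.

Section~\ref{sec:pre} fixes notation. Section~\ref{sec:model} treats the regularized model, and Section~\ref{sec:alg} recalls the algorithm. The theorems are proved in Section~\ref{sec:theory}, and their sharpness in Section~\ref{sec:ex}. Section~\ref{sec:con} concludes.

\section{Mathematical Preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $e=(i,j)$ for a position in a matrix. A \emph{constant} is a positive number depending only on $n,m,A,G,\eta$. The letters $c,C$ denote constants that may change from line to line, and $O(\cdot)$ hides a constant.

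Let $J=\frac1m\one_n\one_m^\top$ and $\V=\Y-J$. The orthogonal projection onto the subspace $\V$ is $PD=P_nDP_m$, and we put $Q=I-P$. The space $\V^\perp$ consists of the matrices $u\one_m^\top+\one_nv^\top$, so it contains $J$.

For a set $S$ of positions, $D_S$ denotes $D$ with the entries outside $S$ set to zero. Put
\[
\Y_S=\{X\in\Y:\supp X\subset S\},\qquad \V_S=\{D\in\V:\supp D\subset S\}.
\]
Let $\Pi_S$ be the orthogonal projection onto $\V_S$, and write $D_\perp=D-\Pi_SD$ when $S$ is understood. Let $S^\circ$ be the set of positions in $S$ that share their row with another position in $S$. On $S\setminus S^\circ$, every element of $\Y_S$ equals $1$ and every element of $\V_S$ vanishes. In particular, $\Pi_SD$ depends only on $D_{S^\circ}$.

The first part of the next proposition is the identity behind the firm nonexpansiveness of the Douglas--Rachford operator \cite{EB}.

\begin{proposition}\label{pr:id}
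Let $z=x+w$ and $z^+=Px+Qw$. Then $z^+-z=-Qx-Pw$ and
\begin{equation}\label{eq:id}
\|z^+\|^2=\|z\|^2-2\ip xw-\|Qx\|^2-\|Pw\|^2 .
\end{equation}
This remains true if $\Pi_S$, or $I-\Pi_S$, is applied to all of $x,w,z,z^+$. Moreover, there is a constant $C_*$ such that, for all $S$ and $D$,
\begin{equation}\label{eq:lin}
\|D_\perp\|\le C_*\big(\|QD\|+\|D_{S^c}\|\big).
\end{equation}
\end{proposition}
\begin{proof}
Expanding $\|z^+\|^2=\|Px\|^2+\|Qw\|^2$ gives \eqref{eq:id}, and $\Pi_S$ commutes with $P$ and $Q$. For \eqref{eq:lin}, the linear map $D\mapsto(QD,D_{S^c})$ has kernel $\V_S$, and there are finitely many sets $S$.
\end{proof}

We also use Hoffman's error bound \cite{Hof}, in the form
\begin{equation}\label{eq:hof}
\dist(X,\F_2)\le C\|Q(X-J)\|\qquad\text{for all } X\in[0,1]^{n\times m}.
\end{equation}

\section{$\ell_{1/2}$-regularized model}\label{sec:model}
Let $\theta$ be the sum of $\eta\|\cdot\|_{1/2}^{1/2}$ and the indicator function of the box. Entrywise, its limiting subdifferential is $\R$ at $0$, $\{\eta/(2\sqrt x)\}$ at $x\in(0,1)$, and $[\eta/2,\infty)$ at $1$. A triple $(X,X,\Lambda)$ with $X\in\F_2$ is a KKT point of \eqref{eq:split} if
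\begin{equation}\label{eq:kkt}
\Lambda-\tfrac12AX\in\partial\theta(X),\qquad \Lambda+\tfrac12AX+G\in\V^\perp .
\end{equation}
In that case $X$ is a KKT point of \eqref{eq:reg}, that is, $0\in AX+G+\partial\theta(X)+\V^\perp$.

\begin{proposition}[Binary and Fractional KKT Points]\label{pr:kkt}
Let $\eta>0$. Every $\bar X\in\F_1$ is a strict local minimizer of \eqref{eq:reg}. If $G\in\V^\perp$, then $J$ is a KKT point of \eqref{eq:reg}.
\end{proposition}
\begin{proof}
If $X\in\F_2$ has mass $\sigma$ outside $\supp\bar X$, then $\|X-\bar X\|_1=2\sigma$, and its objective value exceeds that of $\bar X$ by at least $\eta(\sqrt\sigma-\sigma)-C\sigma$. For the second claim, $AJ$, $G$ and $\nabla\theta(J)$ all lie in $\V^\perp$.
\end{proof}

The second claim contradicts \cite[Theorem 3.4]{XGL}, and it applies to the mini-batch model of that paper. So fractional limits cannot be excluded by first-order conditions. We use the following curvature estimate instead.

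\begin{proposition}[Curvature on a Face]\label{pr:curv}
Let $X\ge0$ have support $S$ and row sums at most $\varrho$. Then
\[
\sum_{e\in S}X_e^{-3/2}D_e^2\ge(2/\varrho)^{3/2}\|D\|^2\qquad\text{for all }D\in\V_S .
\]
\end{proposition}
\begin{proof}
A row $d$ of $D$ sums to zero, so $\|d\|_\infty\le\frac12\|d\|_1$ and $2\|d\|^2\le\|d\|_1^2$. By the Cauchy--Schwarz inequality, $\|d\|_1^2\le\varrho\sum D_e^2/X_e$, where the sum is over the positions of $S$ in that row. Hence $\sum_{e\in S}D_e^2/X_e\ge(2/\varrho)\|D\|^2$. Now apply Jensen's inequality to $y\mapsto y^{3/2}$ with weights $D_e^2/\|D\|^2$.
\end{proof}

\section{ADMM Algorithm}\label{sec:alg}
\subsection{Update of Variables}
Put
\[
\eps=\eta/\beta,\qquad \delta=\eps^{2/3},\qquad H=A/(2\beta),\qquad U^k=\Lambda^k/\beta .
\]
We regard $H$ also as the operator of left multiplication on $\R^{n\times m}$. Given $(Y^0,\Lambda^0)$, the algorithm of \cite{XGL} computes, for $k\ge1$,
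\begin{equation}\label{eq:admm}
\begin{aligned}
R^k&=Y^{k-1}+U^{k-1}-HY^{k-1},\\
X^k_e&\in\operatorname*{arg\,min}_{0\le x\le1}\ \tfrac12(x-R^k_e)^2+\eps\sqrt x\quad\text{for every }e,\\
Y^k&=J+P\big(X^k-U^{k-1}-HX^k-G/\beta\big),\\
U^k&=U^{k-1}+Y^k-X^k .
\end{aligned}
\end{equation}
A \emph{run} is any sequence satisfying \eqref{eq:admm}; ties may be broken arbitrarily. We set $X^0=Y^0$. A \emph{feasible start} means $Y^0\in\F_2$ and $\Lambda^0=0$. The choice $\Lambda^0=0$ is the one made in \cite{XGL}.

It is convenient to use the variables
\[
\Omega^k=QU^k,\qquad Z^k=J+PX^k+\Omega^k,\qquad W^k=Z^{k-1}-X^k,\qquad E^k=Z^{k-1}-R^k .
\]

\begin{proposition}[Douglas--Rachford Form]\label{pr:dr}
For $k\ge1$,
\begin{equation}\label{eq:dr}
\Omega^k=\Omega^{k-1}-Q(X^k-J)=QW^k,\qquad Z^k=J+PX^k+QW^k .
\end{equation}
With $\A_1=HP-HPH+2PH$ and $\A_2=-(I-H)PH$, we have for $k\ge3$
\begin{equation}\label{eq:E}
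E^k=\A_1X^{k-1}+\A_2X^{k-2}+HJ+PG/\beta .
\end{equation}
For feasible starts, $E^1$ and $E^2$ are fixed affine functions of $X^0$ and $X^1$, respectively. If $\eps\le1$, the coefficients of all these affine functions are $O(\eps)$.
\end{proposition}
\begin{proof}
Applying $Q$ to the last line of \eqref{eq:admm} gives \eqref{eq:dr}. Applying $P$ to the last two lines gives, for $k\ge1$,
\begin{equation}\label{eq:PU}
PU^k=-P(HX^k+G/\beta),\qquad Y^k=J+PX^k+PU^k-PU^{k-1}.
\end{equation}
Thus $E^k=HY^{k-1}-2PU^{k-1}+PU^{k-2}$ for $k\ge2$, and substituting \eqref{eq:PU} yields \eqref{eq:E}. For a feasible start, $U^0=0$ and $E^1=HX^0$.
\end{proof}

By \eqref{eq:dr}, Proposition~\ref{pr:id} applies to $(x,w,z,z^+)=(X^k-\bar X,\,W^k,\,Z^{k-1}-\bar X,\,Z^k-\bar X)$ for every $\bar X\in\Y$. It also applies to the difference of two runs.

\subsection{Optimality Conditions and Termination Criterion}
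The jump of the $X$-update is familiar from half thresholding \cite{Xu}. Let $\Gamma$ be the projection onto the box.

\begin{proposition}\label{pr:prox}
Let $\eps<1$ and $k\ge1$. Every nonzero entry of $X^k$ is at least $\delta$, and $\|X^k-\Gamma(R^k)\|\le C\delta$. For $e\in\supp X^k$,
\begin{equation}\label{eq:opt}
W^k_e=\frac{\eps}{2\sqrt{X^k_e}}+M^k_e+E^k_e,\qquad M^k_e\ge0,\qquad M_e^k(1-X^k_e)=0 .
\end{equation}
\end{proposition}
\begin{proof}
Equation \eqref{eq:opt} is the first-order condition. Write $x=X^k_e$ and $r=R^k_e$. If $0<x<1$, then $r=x+\eps/(2\sqrt x)$, and comparison with the candidate $0$ gives $x^{3/2}\ge\eps$. Hence $x\ge\delta$ and $0<r-x\le\delta/2$. If $x=0$, comparison with the candidate $\delta$ gives $r\le3\delta/2$. If $x=1$, then $r\ge1$.
\end{proof}

Our termination criterion asks whether $X^k$ has the support of an assignment matrix. With the ceiling taken entrywise, set
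\[
\tau=\inf\{k\ge0:\lceil X^k\rceil\in\F_1\}.
\]

\section{Theoretical Analysis}\label{sec:theory}
We first show that entries of order $\delta$ occur in only a bounded number of iterations. At all other times the iterates move along a face of $\F_2$, where the concavity of the objective drives runs apart. We then show that enough of this expansion survives the changes of face.

Except in Proposition~\ref{pr:bdd}, $\beta$ is assumed to be sufficiently large. How large depends on the data, and on the parameter $L$ where one occurs, but never on the run.

\subsection{Convergence Proof}

\begin{proposition}[Boundedness of Iterates]\label{pr:bdd}
For all $\eta,\beta>0$, every run is bounded. If $\eps\le1$, then $\limsup_k\|\Omega^k\|\le C$.
\end{proposition}
\begin{proof}
Here $C'$ denotes numbers independent of the run, and also of $\beta$ if $\eps\le1$. For $k\ge3$, \eqref{eq:E} gives $\|R^k-\Omega^{k-1}\|\le C'$. The matrix $X^k$ minimizes $\frac12\|X\|^2-\ip X{R^k}+\eps\|X\|_{1/2}^{1/2}$ over the box. Comparing it with the binary matrix $\hat X$ that has ones exactly where $\Omega^{k-1}$ is positive, we get
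\[
\ip{X^k-J}{\Omega^{k-1}}\ge\ip{\hat X-J}{\Omega^{k-1}}-C'\ge\tfrac1m\|\Omega^{k-1}\|-C' .
\]
By \eqref{eq:dr}, $\|\Omega^k\|^2\le\|\Omega^{k-1}\|^2-\frac2m\|\Omega^{k-1}\|+C'$. So $\|\Omega^k\|^2$ never rises by more than $C'$ in a step, and it falls by at least $1$ whenever $\|\Omega^{k-1}\|\ge m(C'+1)/2$. This bounds $\limsup_k\|\Omega^k\|$. The remaining variables are bounded by \eqref{eq:PU}.
\end{proof}

\begin{proposition}[Approach to the Polytope]\label{pr:tube}
There is a constant $C_0$ such that every run satisfies
\begin{equation}\label{eq:tube}
\max\big\{\|\Omega^k\|,\ \|Q(X^k-J)\|,\ \|X^k\one_m-\one_n\|,\ \|X^{k+1}-X^k\|\big\}\le C_0\delta,
\qquad\|E^{k+1}\|\le C_0\eps
\end{equation}
for all large $k$. From a feasible start, \eqref{eq:tube} holds for all $k\ge0$.
\end{proposition}
\begin{proof}
The bound on $E^{k+1}$ follows from Proposition~\ref{pr:dr}. For any matrix $Z$, put $d(Z)=\dist(Z,\F_2)$ and
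\[
x=\Gamma(Z),\quad w=Z-x,\quad \mathcal T(Z)=J+Px+Qw,\quad \rho^2=\|Q(x-J)\|^2+\|Pw\|^2 .
\]
Since $\ip{x-\bar X}{w}\ge0$ for all $\bar X\in\F_2$, identity \eqref{eq:id} gives $d(\mathcal T(Z))^2\le d(Z)^2-\rho^2$. Also
\[
\tfrac1m\|w\|\le\ip{x-J}w\le\sqrt{nm}\,\rho+\rho\|w\| ,
\]
so either $\rho\ge1/(2m)$ or $\|w\|\le C\rho$. Together with \eqref{eq:hof}, this gives $\rho\ge c\min\{d(Z),1\}$.

By Proposition~\ref{pr:bdd}, some constant $d_0$ exceeds $\limsup_k d(Z^k)$ for every run. By Proposition~\ref{pr:prox},
\[
\|Z^k-\mathcal T(Z^{k-1})\|=\|X^k-\Gamma(Z^{k-1})\|\le C\delta
\]
for $k\ge3$, and for $k\ge1$ from a feasible start. For these $k$, we get $d(Z^k)\le(1-c)d(Z^{k-1})+C\delta$ whenever $d(Z^{k-1})\le d_0$. Hence $d(Z^k)\le C\delta$ for large $k$, and for all $k$ from a feasible start.

Now $\|\Omega^k\|=\dist(Z^k,\Y)\le d(Z^k)$, and \eqref{eq:dr} bounds the second and third quantities in \eqref{eq:tube}. Consequently $\|Z^k-X^k\|\le C\delta$, and $X^{k+1}=\Gamma(Z^k)+O(\delta)=X^k+O(\delta)$.
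\end{proof}

For a start that is not feasible, we discard finitely many iterations and renumber. Thus, for the rest of this section, $X^k$ lies in the box and \eqref{eq:tube} holds for all $k\ge0$. The bound on the row sums has the following consequence:
\begin{equation}\label{eq:M}
\text{if $X^k_e>C_0\delta$ for all $e\in S$, then $X^k_e<1$ and $M^k_e=0$ for all $e\in S^\circ$.}
\end{equation}

For a set $S$ with $\Y_S\neq\emptyset$, fix $\bar X\in\Y_S$ and put
\[
B_k=\dist(Z^k,\Y_S)=\|(Z^k-\bar X)_\perp\|,\qquad \rho_k^2=\|Q(X^k-J)\|^2+\|PW^k_\perp\|^2 .
\]
Let $\chi_k=1$ if $X^k_{S^c}\ne0$, and $\chi_k=0$ otherwise. By \eqref{eq:lin} and \eqref{eq:tube},
\begin{equation}\label{eq:B}
B_k\le C\big(\delta+\|X^k_{S^c}\|\big).
\end{equation}

\begin{proposition}[Decrease in the Distance to a Face]\label{pr:dec}
There are constants $\vartheta\le1$, $K_1>C_0$ and $C_1$ with the following property. Let $\Y_S\ne\emptyset$, $K\ge K_1$ and $k\ge1$. Suppose that $X^k_e\ge K\delta$ on $S$ and $X^k_e\le\vartheta K\delta$ outside $S$. Then, with $\omega=\delta/\sqrt K$,
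\begin{equation}\label{eq:dec}
B_k^2\le B_{k-1}^2-\tfrac12\delta^2\chi_k-\rho_k^2+C_1\omega\rho_k .
\end{equation}
If $\chi_k=1$, then $B_k^2\le B_{k-1}^2-\delta^2/4$.
\end{proposition}
\begin{proof}
Put $x=X^k-\bar X$. The entry $(x_\perp)_e$ equals $X^k_e$ outside $S$, and $X^k_e-1$ on $S\setminus S^\circ$. Hence $\ip{x_\perp}{M^k}\ge0$ by \eqref{eq:M}. Since $K\delta\le1$, we have $\eps\le\omega$. Now \eqref{eq:opt} and \eqref{eq:lin} give
\[
\ip{x_\perp}{W^k}\ge\frac\eps2\sum_{e\notin S}\sqrt{X^k_e}-C\omega\Big(\rho_k+\sum_{e\notin S}X^k_e\Big).
\]
Outside $S$ we have $\omega X^k_e\le\sqrt\vartheta\,\eps\sqrt{X^k_e}$. For small $\vartheta$, the right side is therefore at least
\[
\frac\eps4\sum_{e\notin S}\sqrt{X_e^k}-C\omega\rho_k\ge\tfrac14\delta^2\chi_k-C\omega\rho_k,
\]
because nonzero entries are at least $\delta$. Identity \eqref{eq:id} yields \eqref{eq:dec}. The last claim holds if $K_1\ge C_1^2$, since $-\rho_k^2+C_1\omega\rho_k\le C_1^2\delta^2/(4K)$.
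\end{proof}

\begin{proposition}[Small Entries Vanish]\label{pr:van}
For every $L\ge0$ there are a number $\bar K(L)>L$ and integers $\ell(L),\ell^*(L)$, independent of $\beta$ and of the run, such that the following hold for every $t\ge0$.
\begin{enumerate}
\item[(i)] If no entry of $X^t$ lies in $(L\delta,\bar K(L)\delta)$, then $\supp X^s=\{e:X^t_e>L\delta\}$ for some $s\in[t+2,t+\ell(L)]$.
\item[(ii)] There is $s\in[t+2,t+\ell^*(L)]$ such that $X^s_e=0$ for all $e$ with $X^t_e\le L\delta$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $S=\{e:X^t_e>L\delta\}$. The matrix $X^t$ is within $C(L+1)\delta$ of both $\Y$ and the space of matrices supported in $S$. Disjoint affine subspaces are a positive distance apart, and there are finitely many $S$. So $\Y_S\ne\emptyset$ for large $\beta$.

By \eqref{eq:B}, $B_{t+1}\le C(L+1)\delta$. With this $C$, take an integer $\ell>4C^2(L+1)^2+1$, and put $K=\max\{K_1,(L+C_0\ell)/\vartheta\}$ and $\bar K=K+C_0\ell$. Entries move by at most $C_0\delta$ per step, so Proposition~\ref{pr:dec} applies at every $k\in[t+2,t+\ell]$. If $\chi_k=1$ for all these $k$, then $B^2_{t+\ell}<0$, which is impossible.

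(ii) The numbers $L,\bar K(L),\bar K(\bar K(L)),\dots$, multiplied by $\delta$, bound consecutive open intervals. One of the first $nm+1$ intervals contains no entry of $X^t$. Apply (i) to it.
\end{proof}

An entry that has vanished may become positive again. The next proposition limits how often this happens. Put $L_0=C_0\ell(0)$.

\begin{proposition}[Few Returns]\label{pr:ret}
There is a constant $K_2$ with the following property. Suppose that $\supp X^s=S$, and that $X^k_e\ge K_2\delta$ for all $e\in S$ and $s\le k\le t$. Then $X^k_e\le L_0\delta$ for all $e\notin S$ and $s\le k\le t$, and $\sum_{k=s}^t\chi_k\le C$.
\end{proposition}
\begin{proof}
Let $K_2\ge\max\{\bar K(0),K_1,L_0/\vartheta\}$ and $\omega=\delta/\sqrt{K_2}$. The constants below do not depend on $K_2$. By Proposition~\ref{pr:van}(i) with $L=0$, each index in $[s,t]$ with support $S$ is followed by another index with support $S$ within $\ell(0)$ steps. This gives the first claim. As in that proof $\Y_S\neq\emptyset$, so Proposition~\ref{pr:dec} applies for $s<k\le t$.

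Let $\mathcal N=\{D\in\V^\perp:D_{S^\circ}=0\}$, with orthogonal projection $\Pi_{\mathcal N}$. Put $\nu^k=\Pi_{\mathcal N}\Omega^k$ and $\xi^k=(\bar X-X^k)_{S\setminus S^\circ}\ge0$. The argument for \eqref{eq:lin}, and \eqref{eq:dr}, give
\begin{equation}\label{eq:nu}
\|D-\Pi_{\mathcal N}D\|\le C\|D_{S^\circ}\|\ \ \text{for }D\in\V^\perp,\qquad
\nu^k-\nu^{k-1}=\Pi_{\mathcal N}\xi^k\ \ \text{if }\chi_k=0 .
\end{equation}
Consider the sum of the entries of $\Omega^k$ in the rows that meet $S\setminus S^\circ$. By \eqref{eq:dr}, it increases at step $k$ by at least $\|\xi^k\|_1-nmL_0\delta\chi_k$. It is also $O(\delta)$. Hence
\begin{equation}\label{eq:xi}
\sum_{k=s+1}^t\|\xi^k\|_1\le C\delta\Big(1+\sum_{k=s+1}^t\chi_k\Big).
\end{equation}

Suppose that $\chi_k=0$. We have $\Omega^k=W^k-\Pi_SW^k-PW^k_\perp$. By \eqref{eq:opt} and \eqref{eq:M}, it follows that $|\Omega^k_e|\le C(\rho_k+\omega)$ for each $e\in S$ with $X^k_e<1$, and in particular on $S^\circ$. Thus $\|\Omega^k-\nu^k\|\le C(\rho_k+\omega)$. Moreover, $(Z^k-\bar X)_\perp=P(X^k-\bar X)_\perp+\Omega^k$, and the first term is $O(\rho_k)$ by \eqref{eq:lin}. For a constant $C_2$ we conclude that
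\begin{align}
B_k^2&\le\|\nu^k\|^2+C_2^2(\rho_k+\omega)^2,\label{eq:r1}\\
\|\nu^k\|^2-\|\nu^{k-1}\|^2&\le2\ip{\nu^k}{\xi^k}\le C(\rho_k+\omega)\|\xi^k\|_1 .\label{eq:r2}
\end{align}

Put $C_3=C_2(C_1+1)$ and $\Psi_k=\max\{B_k^2,\ \|\nu^k\|^2+C_3^2\omega^2\}$. Then $B_k^2\le\Psi_k\le B_k^2+C_3^2\omega^2$. We claim that, if $K_2\ge8C_3^2$,
\begin{equation}\label{eq:Psi}
\Psi_k\le\Psi_{k-1}-\tfrac18\delta^2\chi_k+C\omega\|\xi^k\|_1\qquad(s<k\le t).
\end{equation}
There are three cases.
\begin{itemize}
\item If $\chi_k=1$, then $\Psi_k\le B_{k-1}^2-\delta^2/4+C_3^2\omega^2\le\Psi_{k-1}-\delta^2/8$.
\item If $\chi_k=0$ and $\rho_k\ge(C_1+C_3)\omega$, then \eqref{eq:dec} gives $\Psi_k\le B_{k-1}^2$.
\item If $\chi_k=0$ and $\rho_k<(C_1+C_3)\omega$, then \eqref{eq:r2} bounds the second term of the maximum as required. The first term is at most $B_{k-1}^2$ when $\rho_k\ge C_1\omega$, by \eqref{eq:dec}. Otherwise it is at most the second term, by \eqref{eq:r1}.
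\end{itemize}
Sum \eqref{eq:Psi}, and use \eqref{eq:xi} and $\Psi_s\le C\delta^2$. This gives $\frac18\sum\chi_k\le C+CK_2^{-1/2}(1+\sum\chi_k)$. A large choice of $K_2$ finishes the proof.
\end{proof}

We now compare two runs, marking the second by a tilde. Let $x^k,z^k,w^k,\mu^k,f^k$ be the differences of their matrices $X^k,Z^k,W^k,M^k,E^k$. At a position that lies in both supports, \eqref{eq:opt} gives
\begin{equation}\label{eq:diff}
w^k_e=-\kappa^k_ex^k_e+\mu^k_e+f^k_e,\qquad \mu^k_ex^k_e\ge0,\qquad
\kappa^k_e=\frac\eps4\int_0^1\big(yX^k_e+(1-y)\tilde X^k_e\big)^{-3/2}dy .
\end{equation}
Here $\kappa^k_e\le\frac14$, and $\kappa_e^k\le\frac14K^{-3/2}$ if both entries are at least $K\delta$. For a set $S$, put
\[
a^k=\Pi_Sz^k=\Pi_Sx^k,\qquad q_\gamma(k)=\|a^k\|^2-\gamma\|z^k_\perp\|^2 .
\]
From here to the end of the section we assume that $\eta>\sqrt2\lambda$.

\begin{proposition}[Expansion along a Face]\label{pr:two}
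There is a constant $K_3>C_0$ with the following property. Let $K\ge K_3$, $1\le\gamma\le K$ and $2\le s\le t$. Suppose that, for $s<k\le t$, both $X^k$ and $\tilde X^k$ have support $S$ and all their nonzero entries are at least $K\delta$. Then
\begin{equation}\label{eq:two}
q_\gamma(t)\ge q_\gamma(s)+c\eps\sum_{k=s+1}^t\|x^k\|^2-C\gamma\eps\big(\|x^s\|^2+\|x^{s-1}\|^2\big).
\end{equation}
\end{proposition}
\begin{proof}
We may assume $t>s$. Then $K\delta\le1$, so $\eps\le\kappa:=K^{-3/2}$. Put $g_s=g_{s-1}=\|x^s\|+\|x^{s-1}\|$, and for $s<k\le t$ put
\[
g_k=\|x^k_\perp\|+\|a^k-a^{k-1}\|,\qquad \hat g_k=g_{k-1}+g_{k-2},\qquad
\alpha_k=\sum_{e\in S}\kappa^k_e(a^k_e)^2 .
\]
Proposition~\ref{pr:curv} gives $\alpha_k\ge\frac{\eps}{\sqrt2}(1+C_0\delta)^{-3/2}\|a^k\|^2$. Since $\A_1+\A_2=HP+PH$ and $\eta>\sqrt2\lambda$, there is a constant $c_0$ with
\begin{equation}\label{eq:c0}
\ip{a^k}{(\A_1+\A_2)a^k}=\frac{\ip{a^k}{Aa^k}}\beta\le\frac{\eps\lambda}\eta\|a^k\|^2\le(1-c_0)\alpha_k .
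\end{equation}
Both $x^{k-1}$ and $x^{k-2}$ are within $C(g_k+\hat g_k)$ of $a^k$. Hence \eqref{eq:E} gives $f^k=(\A_1+\A_2)a^k+O(\eps g_k+\eps\hat g_k)$. Let $v^k=(w^k-\mu^k)_S$. By \eqref{eq:diff}, \eqref{eq:c0} and the Cauchy--Schwarz inequality,
\begin{align*}
\|v^k\|^2&\le C\big(\kappa\alpha_k+\kappa^2g_k^2+\eps^2\hat g_k^2\big),\\
-\ip{a^k}{v^k}&\ge c_0\alpha_k-C\sqrt{\alpha_k}\,\big(\sqrt\kappa\,g_k+\sqrt\eps\,\hat g_k\big).
\end{align*}
By \eqref{eq:M}, $\mu^k$ vanishes on $S^\circ$. Therefore $a^{k-1}-a^k=\Pi_Sw^k=\Pi_Sv^k$ and $\ip{x^k_\perp}{\mu^k}=\ip{x^k}{\mu^k}\ge0$. Also $\|x^k_\perp\|\le C_*\|Qx^k\|$. Applying \eqref{eq:id} to the two components, we obtain
\begin{align*}
\|a^k\|^2-\|a^{k-1}\|^2&\ge-2\ip{a^k}{v^k}-\|v^k\|^2\ge(c_0-C\kappa)\alpha_k-C\kappa g_k^2-C\eps\hat g_k^2,\\
\|z^k_\perp\|^2-\|z^{k-1}_\perp\|^2&\le2\|x^k_\perp\|\,\|v^k\|-C_*^{-2}\|x^k_\perp\|^2\le-cg_k^2+C\|v^k\|^2 .
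\end{align*}
The last step uses $g_k\le\|x^k_\perp\|+\|v^k\|$. It follows that
\[
q_\gamma(k)-q_\gamma(k-1)\ge(c_0-C\gamma\kappa)\alpha_k+\gamma(c-C\kappa)g_k^2-C\gamma\eps\hat g_k^2 .
\]
Since $\kappa\le\gamma\kappa\le K_3^{-1/2}$, both brackets exceed a positive constant if $K_3$ is large. Sum over $k$. For small $\eps$, the terms $\hat g_k^2$ are absorbed by the terms $g_k^2$, except for the contribution of $g_s$ and $g_{s-1}$. Finally, $\eps\|x^k\|^2\le C\alpha_k+g_k^2$.
\end{proof}

Fix a constant $K_0>\max\{2,K_2,K_3,L_0+C_0,C_*C_0\}$. We call an index $k$ \emph{critical} if $X^k$ has an entry in $(0,K_0\delta)$. Two consecutive noncritical iterates have the same support, because $K_0>C_0$.

\begin{proposition}[Number of Critical Indices]\label{pr:crit}
There is an integer constant $p$ such that every run has at most $p$ critical indices.
\end{proposition}
\begin{proof}
Let $\Sigma_k=\{e:X^k_e\ge K_0\delta\}$, and take any $t\ge0$. Proposition~\ref{pr:van}(ii) gives $s\in[t,t+\ell^*(K_0)]$ with $S:=\supp X^s\subset\Sigma_t$. Let $t'\in[s,\infty]$ be the first index at which an entry in $S$ is below $K_0\delta$. An index $k\in[s,t')$ is critical only if $\chi_k=1$. By Proposition~\ref{pr:ret}, $[t,t')$ therefore contains at most $C$ critical indices.

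If $t'<\infty$, the entries of $X^{t'}$ outside $S$ are at most $(L_0+C_0)\delta<K_0\delta$. So $\Sigma_{t'}\subsetneq\Sigma_t$. Start from $t=0$ and repeat with $t'$ in place of $t$. We reach $t'=\infty$ within $nm+1$ rounds.
\end{proof}

\begin{theorem}[Global Convergence]\label{thm:conv}
Let $\eta>\sqrt2\lambda$. There is a constant $\beta_0$ such that, for every $\beta\ge\beta_0$ and every $(Y^0,\Lambda^0)$, each run $(X^k,Y^k,\Lambda^k)$ converges to a KKT point $(X^*,X^*,\Lambda^*)$ of \eqref{eq:split}.
\end{theorem}
\begin{proof}
Take $s\ge2$ beyond the last critical index. Then $S=\supp X^k$ is the same for all $k\ge s$. Apply Proposition~\ref{pr:two}, with $K=K_0$ and $\gamma=1$, to the run and its shift by $h$ steps. Since $|q_1|\le C$,
\[
\sum_{k>s}\|X^{k+h}-X^k\|^2\le C/\eps\qquad\text{for every }h\ge1 .
\]
The case $h=1$ shows that $X^{k+1}-X^k\to0$. Choose $h_i\to\infty$ such that $X^{h_i}$ converges, say to $X^*$. Then $X^{k+h_i}\to X^*$ for every $k$. Fatou's lemma gives $\sum_{k>s}\|X^*-X^k\|^2<\infty$, so $X^k\to X^*$.

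Now $E^k$ converges by \eqref{eq:E}, and $W^k_{S^\circ}$ converges by \eqref{eq:opt} and \eqref{eq:M}. Hence $\Omega^k_{S^\circ}$ converges, and so does $\Omega^k-\nu^k$, by \eqref{eq:nu}. By \eqref{eq:xi}, $\sum_k\|\xi^k\|_1<\infty$, so $\nu^k$ converges as well. Thus $\Omega^k$ converges, and \eqref{eq:dr} gives $X^*\in\Y$. By \eqref{eq:PU}, $\Lambda^k$ converges and $Y^k\to X^*$. Passing to the limit in \eqref{eq:opt} and \eqref{eq:PU} yields \eqref{eq:kkt}.
\end{proof}

\subsection{Almost Sure Termination at an Assignment Matrix}
We first check that the termination criterion identifies the limit.

\begin{proposition}\label{pr:test}
(i) If $\lceil X^t\rceil\in\F_1$, then $X^*=\lceil X^t\rceil$. (ii) If $t$ is not critical and $S=\supp X^t$ satisfies $\V_S=\{0\}$, then $\lceil X^t\rceil\in\F_1$.
\end{proposition}
\begin{proof}
(i) Let $S=\supp X^t$, which has one position in each row. The entries of $X^t$ in $S$ are $1-O(\delta)$. If they stay at least $K_0\delta$ on $[t,k]$, then the other entries of $X^k$ are at most $L_0\delta$, by Proposition~\ref{pr:ret}. The entries in $S$ are then $1-O(\delta)$ at the indices $k$ and $k+1$. By induction, the entries outside $S$ never exceed $L_0\delta$. They therefore vanish at all noncritical indices after $t$, and $\supp X^*\subset S$.

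(ii) As in Proposition~\ref{pr:van}, $\Y_S\ne\emptyset$, so $\Y_S=\{\bar X\}$. By \eqref{eq:lin}, $\|X^t-\bar X\|\le C_*C_0\delta<K_0\delta$. Thus $\bar X$ is positive on $S$. It is the only point of the face $\F_2\cap\Y_S$, so it is a vertex with support $S$.
\end{proof}

Next we divide a run from a feasible start into stages. Let
\begin{equation}\label{eq:LK}
L\ge K_0,\qquad K\ge\max\{\bar K(L),\,K_0+C_0\ell(L)\}.
\end{equation}
We say that the run has an \emph{$(L,K)$-gap} if neither $X^0$ nor any critical iterate has an entry in $(L\delta,K\delta)$. For such a run, set $t_1=0$ and define recursively:
\begin{itemize}
\item $S_i=\{e:X^{t_i}_e\ge K\delta\}$;
\item $s_i$ is the first index in $[t_i+2,t_i+\ell(L)]$ with $\supp X^{s_i}=S_i$, which exists by Proposition~\ref{pr:van}(i);
\item $t_{i+1}$ is the first critical index after $s_i$. If there is none, $t_{i+1}=\infty$ and the recursion stops.
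\end{itemize}
There are at most $p+1$ stages $[t_i,t_{i+1})$. By \eqref{eq:LK}, $s_i$ is not critical, so the support is $S_i$ throughout $[s_i,t_{i+1})$. Since $K>C_0$, this implies $S_{i+1}\subset S_i$.

Put $\Pi_0=P$, $\Pi_i=\Pi_{S_i}$, $u_1=0$, and $u_i=t_i-1$ for $i\ge2$. The operator $\Pi_{i-1}-\Pi_i$ projects onto the directions that are lost at the beginning of stage $i$. Two runs \emph{agree up to stage $j$} if they have the same $t_i,s_i,S_i$ for $i\le j$ and the same $\supp X^k$ for $k\le s_j$.

The next proposition replaces invertibility of the iteration map. It says that the starting point can be recovered if each lost component is recorded just before it is lost.

\begin{proposition}[Recovery of the Starting Point]\label{pr:key}
For every $L\ge K_0$ there is $K$, satisfying \eqref{eq:LK} and independent of $\beta$, with the following property. Let two runs from feasible starts have an $(L,K)$-gap and agree up to stage $j$. Suppose that neither has a critical index in $[s_j,s_j+h]$, where $h\ge0$. Then
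\begin{equation}\label{eq:key}
\|Y^0-\tilde Y^0\|\le K\sum_{i=1}^j\|(\Pi_{i-1}-\Pi_i)z^{u_i}\|+C\exp(-c\eps h)\,\|\Pi_jz^{s_j+h}\| .
\end{equation}
\end{proposition}
\begin{proof}
We have $z^0=Y^0-\tilde Y^0\in\V$. We may assume that $z^0\ne0$ and that
\begin{equation}\label{eq:lost}
\|(\Pi_{i-1}-\Pi_i)z^{u_i}\|\le\|z^0\|/K\qquad(1\le i\le j),
\end{equation}
since otherwise \eqref{eq:key} holds. Put $\bar z_k=\max_{0\le l\le k}\|z^l\|$. By \eqref{eq:dr},
\begin{equation}\label{eq:rec}
z^k=(P-Q)x^k+Qz^{k-1},
\end{equation}
and $P-Q$ is an isometry. Hence $\|x^k\|\le2\bar z_k$, and $\|f^k\|\le C\eps\bar z_{k-1}$ by Proposition~\ref{pr:dr}.

In this proof, $o(1)$ denotes a bound, independent of the runs, that tends to zero as $K\to\infty$ and $\beta\to\infty$ jointly, with $L$ fixed. Consider the statement
\[
\mathsf P(k,i):\qquad \bar z_k\le C\|\Pi_iz^k\|\quad\text{and}\quad\|z^k-\Pi_iz^k\|\le o(1)\,\bar z_k .
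\]
The statement $\mathsf P(u_1,0)$ is true. By \eqref{eq:lost}, $\mathsf P(u_i,i-1)$ implies $\mathsf P(u_i,i)$. We prove two further implications. Each may enlarge $C$ and the $o(1)$ bound, which is harmless because $j\le p+1$.

\emph{Step 1: $\mathsf P(u_i,i)$ implies $\mathsf P(s_i,i)$.}
Let $a=\Pi_iz^{u_i}$ and $u_i<k\le s_i$. The two runs have the same support at index $k$. Outside it $x^k_e=0$, and on it \eqref{eq:diff} reads
\[
(1-\kappa^k_e)x^k_e+\mu^k_e=z^{k-1}_e-f^k_e .
\]
So $|x^k_e|\le\frac43|z^{k-1}_e-f^k_e|$ for every $e$. On $S_i^\circ$, which contains the support of $a$, the entries of both runs are at least $(K-C_0\ell(L))\delta$. There $\mu^k_e=0$ and $\kappa^k_e=o(1)$. Consequently
\[
\|x^k-a\|\le\tfrac43\|z^{k-1}-a\|+o(1)\,\bar z_{k-1}.
\]
Since $a\in\V$, \eqref{eq:rec} gives $\|z^k-a\|\le3\|z^{k-1}-a\|+o(1)\bar z_{k-1}$. There are at most $\ell(L)+1$ such steps. Hence $\|z^k-a\|\le o(1)\bar z_{u_i}$ throughout $[u_i,s_i]$, and $\mathsf P(s_i,i)$ follows.

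\emph{Step 2: for $i<j$, $\mathsf P(s_i,i)$ implies $\mathsf P(u_{i+1},i)$.}
Write $s=s_i$ and $u=u_{i+1}$, and define $a^k$, $z^k_\perp$ and $q_\gamma$ using $S=S_i$. Proposition~\ref{pr:two} applies on $[s,u]$ with the threshold $K_0$. With $\gamma=2$, it shows together with $\mathsf P(s,i)$ that $q_2(k)\ge0$ on $[s,u]$. Applying it with $\gamma=1$ on $[k,u]$, we then get
\[
\|z^k\|^2\le3q_1(k)\le3q_1(u)+C\eps\bar z_u^2\le3\|a^u\|^2+C\eps\bar z_u^2\qquad(s\le k\le u).
\]
Since $\bar z_s\le C\|z^s\|$, this proves $\bar z_u\le C\|a^u\|$, the first half of $\mathsf P(u,i)$.

For the second half, fix any $K'\ge K_0$ and let $u'=\max\{s,u-\ell^*(K')\}$. For $s<k\le u'$, the entries in $S_i$ of both runs exceed $K'\delta$. Otherwise one of them would vanish by index $u$, by Proposition~\ref{pr:van}(ii). So Proposition~\ref{pr:two} applies on $[s,u']$ with the threshold $K'$ and $\gamma=K'$. With $\mathsf P(s,i)$, it gives $q_{K'}(u')\ge0$ once $K$ and $\beta$ are large. Hence
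\begin{equation}\label{eq:s1}
q_1(u)\ge q_1(u')-C\eps\bar z_u^2\ge(1-1/K')\|a^{u'}\|^2-o(1)\|a^u\|^2 .
\end{equation}
For $u'<k\le u$, the entries in $S_{i+1}$ of both runs are at least $(K-C_0\ell^*(K'))\delta$. By \eqref{eq:diff} and \eqref{eq:M}, $|w^k_e|\le o(1)\bar z_u$ on $S_{i+1}^\circ$. Thus
\[
\|\Pi_{i+1}(z^{k-1}-z^k)\|=\|\Pi_{i+1}w^k\|\le o(1)\,\bar z_u .
\]
Summing over at most $\ell^*(K')$ steps and using \eqref{eq:lost}, we obtain
\begin{equation}\label{eq:s2}
\|a^{u'}\|\ge\|\Pi_{i+1}z^{u'}\|\ge\|\Pi_{i+1}z^u\|-o(1)\bar z_u\ge(1-o(1))\|a^u\| .
\end{equation}
By \eqref{eq:s1} and \eqref{eq:s2}, $\|z^u_\perp\|^2=\|a^u\|^2-q_1(u)\le(1/K'+o(1))\|a^u\|^2$. This holds for every fixed $K'$, so $\|z^u_\perp\|\le o(1)\bar z_u$.

\emph{Step 3: the last stage.}
By induction, $\mathsf P(s_j,j)$ holds. Write $s=s_j$ and take $S=S_j$. Fix $K$ so large that, for all large $\beta$, we have $\|z^0\|\le C\|a^s\|$ and Proposition~\ref{pr:two} gives
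\[
\|a^k\|^2\ge q_1(k)\ge y_k:=\tfrac12\|a^s\|^2+c\eps\sum_{l=s+1}^k\|a^l\|^2\qquad(s\le k\le s+h).
\]
Then $y_k\ge(1+c\eps)y_{k-1}$. So $\|a^{s+h}\|^2\ge\frac12(1+c\eps)^h\|a^s\|^2$, which proves \eqref{eq:key}.
\end{proof}

We can now prove the main theorem. The idea of bounding the volume of the slow starting points by comparing two runs appears in the work of Jin et al.\ \cite{Jin} on perturbed gradient descent. The sets $\{q_\gamma\ge0\}$ above play the role of the invariant cones of hyperbolic dynamics.

\begin{theorem}[Almost Sure Termination and Iteration Bound]\label{thm:main}
Let $\eta>\sqrt2\lambda$. There are $\beta_0$ and $C$, depending only on $n,m,A,G,\eta$, such that the following hold for every $\beta\ge\beta_0$. Let $\Lambda^0=0$, and let $Y^0$ be uniformly distributed on $\F_2$.
\begin{enumerate}
\item With probability one, every run has $\tau<\infty$, and $X^k$ converges to the assignment matrix $\lceil X^\tau\rceil$. This matrix is a strict local minimizer of \eqref{eq:reg}.
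\item For every $\zeta\in(0,1)$, with probability at least $1-\zeta$, every run satisfies
\[
\tau\le C\,\frac\beta\eta\,\log\frac{\beta}{\eta\zeta}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Put $L_1=K_0$, and let $L_{r+1}$ be the number $K$ that Proposition~\ref{pr:key} assigns to $L=L_r$. The matrix $X^0$ and the critical iterates of a run have at most $nm(p+1)$ entries in total. So every run from a feasible start has an $(L_r,L_{r+1})$-gap for some $r\le nm(p+1)+1$. These finitely many $L_r$ are constants. Take $\beta_0$ large enough for all of them, and let $\bar\ell=\max_r\ell(L_r)$.

For an integer $T\ge0$, let $\mathcal B_T$ be the set of $Y^0\in\F_2$ from which some run has $\tau>T$. This set is semialgebraic, hence measurable. We claim that
\begin{equation}\label{eq:tail}
\Pr(Y^0\in\mathcal B_T)\le C(T+1)^p\exp(-c\eps T).
\end{equation}
Put $h=\lfloor T/(p+1)\rfloor-\bar\ell-1$. After enlarging $C$, we may assume $h\ge0$.

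Consider a run with $\tau>T$, and choose $r$ as above. One of its at most $p+1$ stages, say stage $j$, contains at least $\lfloor T/(p+1)\rfloor$ of the indices $0,\dots,T$. Then $s_j+h\le T$, and $[s_j,s_j+h]$ contains no critical index. Since $s_j<\tau$, Proposition~\ref{pr:test}(ii) shows that $\V_{S_j}\ne\{0\}$.

Sort these runs into classes according to $r$, $j$, the data $t_i,s_i,S_i$ for $i\le j$, and the supports on the intervals $[t_i,s_i]$ for $i\le j$. Runs in the same class agree up to stage $j$. There are at most $(T+1)^p$ choices for $t_2,\dots,t_j$, and then boundedly many for everything else. On a fixed class, define
\[
\Theta=\sum_{i=1}^j(\Pi_{i-1}-\Pi_i)Z^{u_i}+\exp(-c\eps h)\,\Pi_jZ^{s_j+h}\in\V ,
\]
with the constant $c$ of \eqref{eq:key}. The summands lie in mutually orthogonal subspaces. So \eqref{eq:key} gives $\|Y^0-\tilde Y^0\|\le C\|\Theta-\tilde\Theta\|$ for any two runs in the class. In other words, $Y^0$ is a $C$-Lipschitz function of $\Theta$.

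Since $\|Z^k\|\le C$, the values of $\Theta$ lie in a box in $\V$ whose sides have length $O(1)$. Since $\V_{S_j}\neq\{0\}$, at least one side has length $O(\exp(-c\eps h))$. As $\dim\F_2=\dim\V$, the starting points of the class have outer volume at most $C\exp(-c\eps h)$. Summing over the classes proves \eqref{eq:tail}.

Letting $T\to\infty$ in \eqref{eq:tail} shows that $\tau<\infty$ almost surely. The rest of the first assertion follows from Propositions~\ref{pr:test}(i) and~\ref{pr:kkt}. The right side of \eqref{eq:tail} is at most $C\eps^{-p}\exp(-c\eps T/2)$, which gives the second assertion.
\end{proof}

\subsection{Finite-step termination property}
At iteration $\tau$ the limit is known, so the algorithm can stop. We now show that the iterates themselves become constant. For $X\in\Y$ we have $X=J+P_nX$ and $AJ\in\V^\perp$. Hence replacing $A$ by $P_nAP_n$ changes the objectives of \eqref{eq:ori} and \eqref{eq:reg} only by an additive constant, and it preserves $\lambda$. So every instance can be given to the algorithm with a matrix $A$ whose row sums are constant.

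\begin{theorem}\label{thm:finite}
Let $\eta>\sqrt2\lambda$ and $\beta\ge\beta_0$, for a sufficiently large constant $\beta_0$. Consider a run whose limit $X^*$ lies in $\F_1$. Suppose that $A$ has constant row sums, or that strict complementarity holds, meaning that $\lim_kM^k_e>0$ for all $e\in\supp X^*$. Then $(X^k,Y^k,\Lambda^k)=(X^*,X^*,\Lambda^*)$ for all large $k$. In particular, if $A$ has constant row sums, this happens for almost every feasible start.
\end{theorem}
\begin{proof}
Let $S=\supp X^*$ and $\mathcal I=\{e\in S:\lim_kM^k_e=0\}$. For large $k$, the support of $X^k$ is $S$, and $\xi^k=X^*-X^k$ is nonnegative and supported in $\mathcal I$. By \eqref{eq:dr} and \eqref{eq:PU}, it suffices to prove that $\xi^k=0$ for large $k$. This is clear if $\mathcal I=\emptyset$, so assume that $A$ has constant row sums. Then $H$ commutes with $P$, and $-\A_2=(I-H)PH$ is positive semidefinite.

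By \eqref{eq:xi}, the tails $\Xi^k=\sum_{l\ge k}\xi^l$ are finite. Let $R^*=\lim_k R^k$. Equations \eqref{eq:dr} and \eqref{eq:E} give
\[
R^{k+1}-R^*=-P\xi^k-Q\Xi^{k+1}+\A_1\xi^k+\A_2\xi^{k-1}.
\]
On $\mathcal I$, \eqref{eq:opt} gives $R^{k+1}-R^*\ge-\xi^{k+1}$. For all large $k$ we thus have
\begin{equation}\label{eq:lcp}
(P-\A_1)\xi^k-\A_2\xi^{k-1}-P\xi^{k+1}+Q\Xi^{k+2}\le0\quad\text{on }\mathcal I .
\end{equation}
Every $\xi\ge0$ supported in $S$ satisfies
\begin{equation}\label{eq:cop}
\|P\xi\|\ge c\|\xi\|_1,\qquad\|Q\xi\|\ge c\|\xi\|_1,
\end{equation}
as one sees by pairing $\xi$ with $X^*-J\in\V$ and with $J\in\V^\perp$. Pairing \eqref{eq:lcp} with $\Xi^{k+2}$ therefore gives $\|\Xi^{k+2}\|_1\le C(\|\Xi^{k-1}\|_1-\|\Xi^{k+2}\|_1)$. So the tails decay geometrically, and the series $\sum_ky^k\|\xi^k\|_1$ has radius of convergence $y_0>1$.

For $1<y<y_0$ and large $s$, put $\hat\xi=\sum_{k\ge s}y^{k-s}\xi^k$. Multiply \eqref{eq:lcp} by $y^{k-s}$ and sum over $k\ge s$. On $\mathcal I$ we obtain
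\[
\Big[\frac{y-1}yP+\frac1{y(y-1)}Q-\A_1-y\A_2\Big]\hat\xi\ \le\
\A_2\xi^{s-1}-\frac1yP\xi^s+\frac1{y-1}Q\Big(\frac{\xi^s}y+\Xi^{s+1}\Big).
\]
Pair this inequality with $\hat\xi$. Use \eqref{eq:cop}, $-\A_2\succeq0$, $\A_1=O(\eps)$, and $\frac{y-1}y+\frac1{y(y-1)}\ge\frac y{2(y-1)}$. The left side is then at least $\frac{cy}{y-1}\|\hat\xi\|_1^2$, and the right side is at most $\frac{Cy}{y-1}\|\Xi^{s-1}\|_1\|\hat\xi\|_1$. Hence
\begin{equation}\label{eq:gen}
\sum_{k\ge s}y^{k-s}\|\xi^k\|_1\le C\|\Xi^{s-1}\|_1,
\end{equation}
with $C$ independent of $y$ and $s$.

Suppose that $y_0<\infty$, and put $\pi_k=y_0^k\|\Xi^k\|_1$. Letting $y\uparrow y_0$ in \eqref{eq:gen} gives $\sum_{k\ge s}\pi_k\le C'\pi_{s-1}$ for all large $s$, where $C'=Cy_0^2/(y_0-1)$. The tails of $\sum_k\pi_k$ then contract by the factor $C'/(C'+1)$ at each step. So $\pi_k$ decays geometrically, which contradicts the definition of $y_0$. Thus $y_0=\infty$, and letting $y\to\infty$ in \eqref{eq:gen} shows that $\xi^k=0$ for all $k>s$.
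\end{proof}

\section{Examples}\label{sec:ex}
This section shows that the hypotheses and the rate in Theorem~\ref{thm:main} cannot be substantially improved.

\subsection{Exceptional Starts and Small Penalties}\label{sec:fail}
Let $A=0$, $G=0$ and $\Lambda^0=0$, so that \eqref{eq:old} holds for every $\eta>0$. Break ties by taking the smallest minimizer. If $X^1$ is a multiple of $J$, then by induction $Y^k=J$, and $X^k$ and $U^k$ are multiples of $J$, for all $k\ge1$. Such a run never approaches $\F_1$. This happens in three cases.
\begin{enumerate}
\item[(a)] $Y^0=J$, for any $\eta$ and $\beta$. So an exceptional set of starts is unavoidable.
\item[(b)] $Y^0\le0$, since then $X^1=0$. So the theorem does not extend to almost every $Y^0\in\R^{n\times m}$.
\item[(c)] Any $Y^0\in\F_2$, if $\beta\le\eta$. Here $X^1=0$, because $\frac12x^2-xr+\eps\sqrt x>0$ for $0<x\le1$ and $r\le1$. So a lower bound on $\beta$ is necessary.
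\end{enumerate}
In case (a) with $\beta$ large, the common entries $x_1$ of $X^1$ and $x_2$ of $X^2$ satisfy
\[
x_1+\frac\eps{2\sqrt{x_1}}=\frac1m,\qquad x_2+\frac\eps{2\sqrt{x_2}}=\frac1m+\frac\eps{2\sqrt{x_1}} .
\]
Hence $x_2\ne1/m$ and $\Lambda^2\ne\Lambda^1$, although $A=0$ and $Y^2=Y^1$. This contradicts the bound $\|\Lambda^{k+1}-\Lambda^k\|\le\frac12\|A\|\,\|X^{k+1}-X^k\|+\kappa\|Y^{k+1}-Y^k\|$ of \cite[Proposition 5.3]{XGL}, whatever the value of $\kappa$.

\subsection{Optimality of the Constant $\sqrt2$}
Let $m=2$, $A=I$ and $G=0$, so that $\lambda=\lambda_{\max}(A)=1$. Let $0<\eta<\sqrt2$, and choose $r\in(0,\frac14)$ with $\frac\eta4(\frac12-r)^{-3/2}<1$. We show that, for all large $\beta$, every feasible start with $\|Y^0-J\|\le r/2$ gives $\|X^k-J\|\le r$ for all $k$. Proposition~\ref{pr:tube} is available, since it holds for every $\eta>0$.

Put $\bar W=\sqrt2\eps J+HJ\in\V^\perp$ and
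\[
x^k=X^k-J,\qquad w^k=W^k-\bar W,\qquad z^k=Z^k-J-\bar W,\qquad \rho_k=\|z^k-z^{k-1}\|.
\]
Proposition~\ref{pr:id} applies to $(x^k,w^k,z^{k-1},z^k)$, and $\rho_k$ bounds both $\|Qx^k\|$ and $\|P(x^k-x^{k-1})\|$. Here $\A_1$ and $\A_2$ are multiples of $P$ with sum $P/\beta$. So $E^k-HJ=x^k/\beta+O(\eps\rho_k+\eps\rho_{k-1})$ for $k\ge3$. If $\|x^k\|\le r$, then \eqref{eq:opt} and the choice of $r$ give
\[
\ip{x^k}{w^k}\ge c\eps\|x^k\|^2-C\eps\|x^k\|(\rho_k+\rho_{k-1})\ge-C\eps(\rho_k^2+\rho_{k-1}^2).
\]
By \eqref{eq:id}, it follows that $\|z^k\|^2+\frac12\rho_k^2\le\|z^{k-1}\|^2+\frac12\rho_{k-1}^2$. The quantities $\|z^k-x^k\|$, $\rho_k$ and $\|x^{k+1}-x^k\|$ are $O(\delta)$ by \eqref{eq:tube}. Induction now gives $\|x^k\|\le r/2+O(\delta)$ for all $k$. Thus a set of starts of positive volume never approaches $\F_1$.

\subsection{A Lower Bound on the Number of Iterations}
Take any instance and a feasible start whose entries are at least $r>0$, and let $\beta$ be large in terms of $r$. Suppose that $\tau<\infty$, and let $k\le\tau$ be the first index at which an entry is below $r/2$. For $1\le l\le k$, all entries of $X^l$ are at least $r/4$. By \eqref{eq:dr}, \eqref{eq:opt} and \eqref{eq:M}, $P(X^l-X^{l-1})=-PW^l=O(\eps/\sqrt r)$. Hence
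\[
r/2\le\|X^k-X^0\|\le Ck\eps/\sqrt r+C_0\delta,
\]
and $\tau\ge c\,r^{3/2}\beta/\eta$. So the dependence on $\beta$ in Theorem~\ref{thm:main} is optimal up to the logarithm.

\section{Conclusions}\label{sec:con}
For $\eta>\sqrt2\lambda$ and every sufficiently large fixed penalty, the ADMM of Xie, Gu and Liu converges from every start, and its limit is an assignment matrix from almost every feasible start. A support test identifies this matrix within $O(\beta\log(\beta/\zeta))$ iterations with probability $1-\zeta$. Boundedness of the multipliers holds automatically, and exact termination needs no strict complementarity once $A$ is centered. These results do not bound the objective value of the assignment that is found. It also remains open whether $\beta_0$ can be taken polynomial in the dimension.

\end{document}
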